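# ChainSHAP-IQ: Low-Rank Least Squares for Shapley Interactions beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions of a black-box model have to be estimated from a limited number $m$ of evaluations. Regression estimators such as KernelSHAP-IQ exploit only low-order structure. Recent estimators exploit more by training a flexible proxy model, but give no guarantee for the training. In this work, we solve the underlying weighted least squares problem in polynomial time against all games of low tensor rank, with relative error and a small additive term. These games include tree ensembles and sparse interaction models of any order, and they approximate shallow neural networks. The resulting estimator, ChainSHAP-IQ, is unbiased at every interaction order. On a bounded game at distance $\sigma$ from rank $r$, its mean squared error is of order $\sigma^2/m+r/m^2$ after a burn-in of about $r^2$ evaluations, and it needs to know neither $\sigma$ nor $r$. We prove that both terms and the burn-in are optimal, up to factors polynomial in the number of players. We also prove that every linear estimator, including KernelSHAP-IQ, remains at the Monte Carlo rate $1/m$ even at rank one.

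## 1. Introduction

The Shapley value (SV) (Shapley, 1953) and its extension to groups, the Shapley Interaction Index (SII) (Grabisch & Roubens, 1999), are standard tools for explaining machine learning models. Both are sums over all $2^n$ coalitions of $n$ players, such as features. For a black box they are therefore estimated from a budget of $m$ evaluations. Sampling gives a mean squared error (MSE) of order $1/m$, so each further digit of accuracy costs a hundred times the budget.

Better estimators use structure in the game. KernelSHAP-IQ (Fumagalli et al., 2024) fits a game with interactions up to order $k$ by weighted least squares (WLS). Such a fit has about $n^k$ parameters and helps to the extent that the game has low order. Many models are simple in a different way. A deep decision tree has few leaves and a shallow network has few neurons, yet both have interactions of high order.

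The strongest current estimators therefore train a proxy, such as a boosted tree ensemble, compute its interactions exactly, and sample the residual (Witter et al., 2025; Thies et al., 2026). Their error bounds depend on the residual of whichever proxy the training returns. This leaves a basic question open: *how accurately can an efficient algorithm estimate the interactions of a game that is only approximately simple, without being told in which way?*

**Contribution.** We answer this question when simplicity is measured by the tensor-train rank of the game. Our main contributions are:

1. **A provable proxy.** In polynomial time, we compute a proxy whose expected WLS loss is at most $1+\varepsilon$ times that of the best game of rank $r$, plus $\delta$. The number of evaluations is linear in $r/\delta$, apart from a term polylogarithmic in $1/\delta$ (Theorem 3.1).
2. **ChainSHAP-IQ.** We obtain an unbiased estimator of the SII of any order with MSE of order $\sigma^2/m+r/m^2$ (Theorem 3.2). For tree ensembles and one-hidden-layer sigmoid networks, the cost of accuracy $\varepsilon$ drops from order $1/\varepsilon^2$ to $\tilde O(1/\varepsilon)$ (Corollary 4.1).
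3. **Matching lower bounds.** No estimator has a better dependence on $\sigma$, $r$ and $m$ (Theorem 3.3), and no linear estimator improves on $1/m$ (Theorem 3.4).

**Related Work.** SHAP-IQ (Fumagalli et al., 2023), SVARM-IQ (Kolpaczki et al., 2024) and KernelSHAP-IQ extend sampling and regression estimators from the SV to the SII. For the SV, Musco & Witter (2025) and Fumagalli et al. (2026a) give guarantees relative to the best additive or low-order fit. Proxies with a residual correction are used or analyzed by Witter et al. (2025), Thies et al. (2026), Fumagalli et al. (2026b), Liu et al. (2026) and Li et al. (2026). The principle of combining approximation with sampling goes back to Bakhvalov (1959), as does the random-sign method behind our lower bounds.

Tensor trains admit exact Shapley computations (Marzouk et al., 2025). Heidari & Rabusseau (2026) fit tensor-network proxies by empirical risk minimization, and Katar (2026) studies the ranks of games. To our knowledge, none of these works gives a polynomial-time fit that competes with all low-rank games.

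Exactly low-rank functions can be learned with membership and equivalence queries (Beimel et al., 2000), but that algorithm relies on exact linear dependencies. Cross approximation bounds assume a well-conditioned cross and amplify the best error by $r^{O(\log n)}$ (Savostyanov, 2014). Mahankali et al. (2024) obtain relative error by reading all nonzero entries. Bakshi et al. (2025) obtain additive error from copies of a quantum state.

Our algorithm borrows nested subspaces from Oseledets (2011) and from their sampled version by Nouy (2019). It also borrows squared-norm and adaptive column sampling from Frieze et al. (2004) and Deshpande et al. (2006), and rejection sampling of linear combinations as in Tang (2019). The new step is to carry out adaptive sampling on exponentially long columns, at all cuts at once, without amplifying the error from one cut to the next.

## 2. From Low Order to Low Rank

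**Notations.** The players are $N=\{1,\dots,n\}$ with $n\ge2$. We identify a coalition $T\subseteq N$ with its indicator $x\in\{0,1\}^n$. A game is a real function $\nu$ on coalitions, and it is *bounded* if $|\nu|\le1$. We do not require $\nu(\emptyset)=0$. A *kernel* is a probability distribution $p>0$ on coalitions that depends only on $|T|$, and
$$\|\nu\|_p^2:=\sum_T p(T)\,\nu(T)^2$$
is the corresponding WLS loss. Norms without a subscript are Euclidean or Frobenius norms. Running times count exact real arithmetic operations, including square roots, comparisons and random draws.

**Definition 2.1 (SII).** For $S\subseteq N$ with $|S|=k\ge1$,
$$\phi_\nu(S):=\sum_{T\subseteq N}\omega(S,T)\,\nu(T),\qquad \omega(S,T):=\frac{(-1)^{k-|S\cap T|}}{(n-k+1)\binom{n-k}{|T\setminus S|}}.$$

This is the index of Grabisch & Roubens (1999), in the form given by Fumagalli et al. (2023). For $k=1$ it is the SV. We measure the error of an estimator at order $k$ by
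$$\mathrm{MSE}_k:=\binom nk^{-1}\sum_{|S|=k}\mathbb E\big(\hat\phi(S)-\phi_\nu(S)\big)^2 .$$

### 2.1 Approximating Shapley Interactions with a Proxy

Let $a(T)$ be the root mean square of $\omega(S,T)$ over all $S$ of size $k$. Define
$$\Lambda_k:=\sum_T a(T),\qquad p_k(T):=a(T)/\Lambda_k .$$
Then $p_k$ is a kernel. Given a proxy game $h$ and independent coalitions $T_1,\dots,T_{m'}\sim p_k$, the corrected estimate is
$$\hat\phi(S):=\phi_h(S)+\frac1{m'}\sum_{j=1}^{m'}\frac{\omega(S,T_j)}{p_k(T_j)}\,(\nu-h)(T_j).\tag{1}$$

**Proposition 2.2.** For fixed $h$, the estimate (1) is unbiased and
$$\mathrm{MSE}_k\le\Lambda_k^2\,\|\nu-h\|_{p_k}^2/m'.$$
Moreover, $\Lambda_1=O(1)$, $\Lambda_2=O(\log n)$, and $\Lambda_k=O_k(n^{k/2-1})$ for $k\ge3$.

This is the usual control variate calculation. It reduces estimation to finding a proxy with small WLS loss and computable interactions.

### 2.2 The Rank of a Game

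For $1\le i<n$, *cut* $i$ splits a coalition into a prefix $y=x_{\le i}$ and a suffix $z=x_{>i}$. Let $g^{(i)}$ be the $2^i\times2^{n-i}$ matrix with entries $g(y,z)$.

**Definition 2.3 (Rank).** The rank of a game is its tensor-train rank $\operatorname{rank}(g):=\max_i\operatorname{rank}g^{(i)}$. For a given order $k$, the distance of $\nu$ from rank $r$ is
$$\sigma_r(\nu):=\inf\{\|\nu-g\|_{p_k}:\operatorname{rank}(g)\le r\}.$$

**Proposition 2.4.** The following bounds hold for every ordering of the players.

- (a) A linear combination of $r$ product games $\prod_i f_i(x_i)$ has rank at most $r$.
- (b) A $d$-additive game, that is, a polynomial of degree at most $d$ in $x$, has rank at most $2(n+1)^{\lfloor d/2\rfloor}$.
- (c) The game $\psi(\sum_i w_ix_i)$ has rank at most $d+1$ if $\psi$ is a polynomial of degree $d$. It has rank at most $W+1$ for any $\psi$ if the $w_i$ are integers with $\sum_i|w_i|\le W$.

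Unanimity games, parities and leaf indicators of decision trees are product games, however many players they involve. Rank thus covers low order, Möbius sparsity, Fourier sparsity and tree size at once.

## 3. Weighted Least Squares Optimization against Low-Rank Games

We first state the guarantees, then the lower bounds, and then the algorithm. The proofs are in Appendix A.

### 3.1 Optimal Approximations via Low-Rank Proxies

**Theorem 3.1 (Proxy).** Let $p$ be a kernel, let $K\ge1$ and $M\ge20$ be integers, and let $\nu$ be any bounded game. FitProxy$(p,K,M)$ makes at most $2^{K+1}+4nK^2M^2$ evaluations and runs in time polynomial in this number. For every integer $r\ge1$ with $20n^2r\le M$ and every game $g$ of rank at most $r$, its output $h$ satisfies
$$\mathbb E\|\nu-h\|_p^2\le\Big(1+\frac{7n^2r}{M}\Big)\|\nu-g\|_p^2+\frac{49\,n^2r}{2^K}.$$

In particular, for $\varepsilon,\delta\in(0,1)$, the expected loss $(1+\varepsilon)\|\nu-g\|_p^2+\delta$ is reached with
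$$O\Big(\frac{n^2r}{\delta}+\frac{n^5r^2}{\varepsilon^2}\log^2\frac{nr}{\delta}\Big)$$
evaluations. By Proposition 2.4(a), the proxy competes with the best choice of $r$ terms among all $2^n$ interactions, although it never searches for them.

**Theorem 3.2 (ChainSHAP-IQ).** Let $1\le k\le n$ and let $\nu$ be any bounded game. Suppose the budget $m\ge16$ satisfies
$$m\ge6400\,n^5r^2\log_2^2m\tag{2}$$
for some integer $r\ge1$. Then ChainSHAP-IQ makes at most $m$ evaluations and is unbiased. For every $r$ satisfying (2),
$$\mathrm{MSE}_k\le\Lambda_k^2\Big(\frac{3\,\sigma_r(\nu)^2}{m}+\frac{1600\,n^2r}{m^2}\Big).$$
It takes $O(m^2)$ operations, plus $O(knm)$ for each requested interaction.

The only inputs are $k$ and $m$, so the estimator adapts to the best admissible rank. Up to a constant, the first term is what Proposition 2.2 would give if an oracle supplied the best rank-$r$ proxy.

**Remark.** Apart from the size of $\Lambda_k$, the proof uses only that $a(T)>0$ and that the weights depend on $|S|$, $|T|$ and $|S\cap T|$. It therefore also covers Banzhaf interactions and $k$-Shapley values (Bordt & von Luxburg, 2023), with $a(T)$ averaged over all sets of the requested orders.

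### 3.2 Lower Bounds

The next result applies to all estimators, which may be randomized, adaptive and computationally unbounded.

**Theorem 3.3 (Optimality).** Let $2^k\le4m\le2^n$, $1\le r\le m$ and $0\le\sigma\le1$. For every estimator with at most $m$ evaluations, the following hold.

- (a) Some bounded game with $\sigma_r(\nu)\le\sigma$ has
$$\binom nk\mathrm{MSE}_k\ge\frac1{192}\Big(\frac{\sigma^2}m+\frac r{m^2}\Big).$$
- (b) If $r^2\ge8m$, some bounded game of rank at most $r$ has $\binom nk\mathrm{MSE}_k\ge3/(32m)$.

Fix $k$, and suppose that (2) holds and $4m\le2^n$. Theorems 3.2 and 3.3 then determine the minimax MSE as $\sigma^2/m+r/m^2$, up to a factor polynomial in $n$. Part (b) shows that the dependence on $r^2$ in (2) is necessary.

Call an estimator *linear* if it returns $\sum_{j\le m}\nu(T_j)\,c_j$, where the coalitions $T_j$ and the vectors $c_j$ may be random but do not depend on $\nu$. Permutation sampling, SHAP-IQ, SVARM-IQ and KernelSHAP-IQ are linear. So are Leverage SHAP and PolySHAP with a fixed set of terms.

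**Theorem 3.4 (Linear estimators).** Let $2^k\le4m\le2^n$. For every linear estimator, some bounded game of rank one has $\binom nk\mathrm{MSE}_k\ge3/(32m)$.

Hence no choice of regression weights, sampling distribution or fixed basis can yield the rate of Theorem 3.2.

### 3.3 ChainSHAP-IQ for Shapley Interactions

We absorb the kernel into the game by setting $F:=\sqrt p\,\nu$. The WLS problem then becomes an ordinary least squares problem for $F$, and $F^2\le p$.

**Chains.** Let $\mathcal H_i$ be the space of real functions on $\{0,1\}^i$. A *chain* consists of subspaces $U_0=\mathbb R$ and $U_i\subseteq U_{i-1}\otimes\mathbb R^2\subseteq\mathcal H_i$ for $1\le i<n$. We store an orthonormal basis of each $U_i$ through its coordinates in the basis of $U_{i-1}\otimes\mathbb R^2$. The current approximation $H$ of $F$ lies in $U_{n-1}\otimes\mathbb R^2$.

**Sketches.** A column $c\in\mathcal H_i$ of the residual is too long to read, so we estimate its projection onto a subspace $V$. Let $u_1,\dots,u_D$ be an orthonormal basis of $V$, and let $\pi(y):=D^{-1}\sum_a u_a(y)^2$ be its leverage distribution. Draw $y_1,\dots,y_L\sim\pi$ independently and set
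$$\mathrm{Sketch}(V,c,L):=\frac1L\sum_{l=1}^L\frac{c(y_l)}{\pi(y_l)}\sum_{a=1}^Du_a(y_l)\,u_a\in V .$$
If $V=\{0\}$, the sketch is $0$.

> **Algorithm 1: FitProxy$(p,K,M)$**
>
> 1. Set $L\leftarrow2KM$, $H\leftarrow0$, $U_0\leftarrow\mathbb R$, and $U_i\leftarrow\{0\}$ for $1\le i<n$.
> 2. **For** rounds $j=1,\dots,K$, perform lines 3–7.
> 3. Let $R:=F-H$. Each value of $R$ costs one evaluation of $\nu$.
> 4. Draw $8M+2^j$ independent coalitions $x$ with probability proportional to $p+H^2$. Accept each with probability $R(x)^2/(2p(x)+2H(x)^2)$.
> 5. Call the first $M$ accepted coalitions *anchors*, or all of them if there are fewer.
> 6. **For** $i=1,\dots,n-1$ in this order, update
> $U_i\leftarrow U_i+\operatorname{span}\{\mathrm{Sketch}(U_{i-1}\otimes\mathbb R^2,\,R(\cdot,x_{>i}),\,L):x\text{ an anchor}\}$.
> 7. Update $H\leftarrow H+\mathrm{Sketch}(U_{n-1}\otimes\mathbb R^2,\,R,\,ML)$.
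> 8. **Return** $h:=H/\sqrt p$.

All sketches use fresh randomness. Lines 4–5 find coalitions on which the current proxy is wrong. Line 6 enlarges the chain by the residual columns through these coalitions, and line 7 refits the proxy. Finding anchors becomes more expensive as the residual shrinks, but using them does not. This is why the term $1/\delta$ is multiplied by $r$ rather than $r^2$.

**ChainSHAP-IQ.** Set $K=\lfloor\log_2(m/8)\rfloor$ and $M=\lfloor\sqrt{m/n}/(4K)\rfloor$. Compute $h=\text{FitProxy}(p_k,K,M)$, and return (1) with $m'=\lceil m/2\rceil$ fresh coalitions.

## 4. Applications

We consider local explanations in which absent features are set to a baseline. A tree ensemble with $r$ leaves in total then gives a linear combination of $r$ product games. A network with one hidden layer of $q$ units gives
$$\nu(x)=\sum_{j=1}^q\alpha_j\,\psi\Big(b_j+\sum_iw_{ji}x_i\Big),\qquad\sum_j|\alpha_j|\le A,\qquad\max_j\sum_i|w_{ji}|\le W.$$

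**Corollary 4.1.** Let $\nu$ be bounded, and let $m$ exceed a fixed polynomial in $n$ and the parameters of the respective row. Then ChainSHAP-IQ satisfies the following bounds.

| Game | $\mathrm{MSE}_k/\Lambda_k^2$ |
|---|---|
| Tree ensemble with $r$ leaves, or $r$ Möbius or Fourier terms of any order | $O(n^2r\,m^{-2})$ |
| Weighted voting game with integer weights of total size $W\ge1$ | $O(n^2W\,m^{-2})$ |
| Network with logistic or $\tanh$ activation | $O(n^2q(W+1)\,m^{-2}\log m)$ |
| Network with 1-Lipschitz activation, such as ReLU | $O((A^2W^2+n^2q)\,m^{-5/3})$ |

If $\nu$ is only within $\|\cdot\|_{p_k}$-distance $\sigma$ of such a game, each bound increases by $O(\sigma^2/m)$.

The same algorithm achieves all rows, with no access to the trees or weights.

## 5. Limitations

Our results are theoretical, and we report no experiments. Condition (2) is polynomial but far above the budgets used in current benchmarks. The upper and lower bounds differ by a factor polynomial in $n$, and the rate for Lipschitz networks is not claimed to be optimal. We assume exact arithmetic and exact evaluations.

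In general, rank depends on the ordering of the players, and we do not search for a good ordering. Deep networks are covered only when their games are close to low rank. Finally, the proxy can have a much larger rank than the game it competes with, so it is not itself a concise explanation.

## 6. Conclusion and Future Work

We showed that the WLS approach to Shapley interactions extends from games of low order to all games of low rank, in polynomial time and with relative error. This gives a proxy estimator with an end-to-end guarantee, whose error $\sigma^2/m+r/m^2$ is optimal in $\sigma$, $r$ and $m$. Linear estimators cannot attain this rate.

The main open problems are the optimal dependence on $n$ and an efficient method that competes with the best ordering of the players. It would also be useful to test whether residual-driven anchors improve practical proxy estimators at small budgets.

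## A. Proofs

### A.1 Proof of Proposition 2.2

Each summand in (1) has mean $\phi_{\nu-h}(S)$, which gives unbiasedness. Its second moment, averaged over $S$, is
$$\sum_T\frac{a(T)^2}{p_k(T)}(\nu-h)(T)^2=\Lambda_k^2\|\nu-h\|_{p_k}^2 .$$
This gives the MSE bound.

Now let $|T|=t$. The fraction of sets $S$ with $|S\cap T|=j$ is $\binom kj\binom{n-k}{t-j}/\binom nt$. Summing over the $j$ that occur,
$$\binom nt^2a(T)^2=\frac1{(n-k+1)^2}\sum_j\binom kj\frac{\binom nt}{\binom{n-k}{t-j}}=\frac1{(n-k+1)^2}\sum_j\binom kj\frac{(n)_k}{(t)_j\,(n-t)_{k-j}},$$
where $(t)_j$ is the falling factorial.

Put $u=\min(t,n-t)+1$. Each of the $k$ factors in $(t)_j(n-t)_{k-j}$ is at least $u/(k+1)$, because $t-i\ge(t+1)/(i+2)$ whenever $t-i\ge1$. Also $n-k+1\ge n/k$. Hence
$$\binom nta(T)\le\frac kn\Big(\frac{2(k+1)n}u\Big)^{k/2}.$$
Each $u\le n$ occurs for at most two values of $t$, so
$$\Lambda_k\le2k(2k+2)^{k/2}\,n^{k/2-1}\sum_{u=1}^nu^{-k/2}.$$
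The three bounds follow. ∎

### A.2 Proof of Proposition 2.4

(a) A product game is an outer product at every cut, and rank is subadditive.

(b) Fix a cut. Every monomial has at most $\lfloor d/2\rfloor$ variables on one of the two sides. Group the monomials by this side and by their variables on it. Each group has rank at most one, and there are at most $2(n+1)^{\lfloor d/2\rfloor}$ groups.

(c) Let $u$ and $v$ be the prefix and suffix sums. For a polynomial, $\psi(u+v)=\sum_{j\le d}u^j\psi^{(j)}(v)/j!$ has $d+1$ product terms. For integer weights, $u$ takes at most $W+1$ values, so the matrix has at most $W+1$ distinct rows. ∎

### A.3 Proof of Theorem 3.1

The proof has five parts: the reduction to ordinary least squares, the error of a sketch, the error at one cut, the error of one round, and the iteration with its cost. We write $\Pi_V$ for the orthogonal projection onto $V$.

**Reduction.** Put $G:=\sqrt p\,g$ and $s:=n^2r$. Then
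$$\|F-G\|=\|\nu-g\|_p,\qquad\|F-H\|=\|\nu-h\|_p,\qquad\|F\|\le1.$$
Consider the rows of $G^{(i)}$ whose prefix has a fixed size. Since $p$ depends only on the coalition size, they are the corresponding rows of $g^{(i)}$ multiplied by a common diagonal matrix. There are $i+1$ prefix sizes, so
$$\sum_{i=1}^{n-1}\operatorname{rank}G^{(i)}\le\sum_{i=1}^{n-1}(i+1)r\le s.\tag{3}$$

By induction, the $U_i$ form a chain after round $j$, with $\dim U_i\le jM$ and $H\in U_{n-1}\otimes\mathbb R^2$. Indeed, subspaces only grow, and each sketch lies in the space it is given. Every space passed to Sketch therefore has dimension at most $L$. The acceptance probability in line 4 is at most one because $R^2\le2F^2+2H^2\le2p+2H^2$.

**Lemma A.1 (Sketch).** If $D=\dim V$, then $\hat c=\mathrm{Sketch}(V,c,L)$ satisfies
$$\mathbb E\hat c=\Pi_Vc,\qquad\mathbb E\|\hat c-\Pi_Vc\|^2\le\frac DL\|c\|^2 .$$

*Proof.* Assume $D\ge1$. All $u_a$ vanish outside the support of $\pi$. One summand therefore has mean $\sum_a\langle c,u_a\rangle u_a=\Pi_Vc$. Its second moment is
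$$\sum_{y:\pi(y)>0}\pi(y)\,\frac{c(y)^2}{\pi(y)^2}\,D\pi(y)\le D\|c\|^2 .$$
The $L$ summands are independent. ∎

**One cut.** Fix a round and condition on everything before it, so that $H$, $R$ and the old chain $(U_i)$ are fixed. Let $J\ge8M$ be the number of proposals. Write $U_i'$ for the new spaces and set
$$V_i':=U_{i-1}'\otimes\mathbb R^2,\qquad B_i:=\Pi_{V_i'}-\Pi_{U_i'}.$$
Since $U_i'\subseteq V_i'$, the operator $B_i$ is an orthogonal projection, and $\|B_iw\|=\operatorname{dist}(\Pi_{V_i'}w,U_i')$ for every $w\in\mathcal H_i$.

**Lemma A.2 (One cut).** For $1\le i<n$ and every fixed unit vector $v\in\mathcal H_{n-i}$,
$$\mathbb E\|B_iF^{(i)}v\|^2\le\frac{4\|R\|^2}M+\frac{24}J .$$

*Proof.* The chain property gives $H\in U_i\otimes\mathcal H_{n-i}$. All columns of $H^{(i)}$ thus lie in $U_i\subseteq U_i'$, and
$$B_iF^{(i)}v=B_iw,\qquad w:=R^{(i)}v .$$
We may assume $R\ne0$.

A proposal is accepted with probability $\beta=\|R\|^2/\kappa$, where $\kappa:=2+2\|H\|^2$. The number $Z$ of acceptances is binomial with parameters $J$ and $\beta$. Given the number $\tilde M=\min(M,Z)$ of anchors, the anchors are independent with law $R^2/\|R\|^2$. Their suffixes $z_1,\dots,z_{\tilde M}$ are therefore independent with law
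$$\rho(z)=\|R(\cdot,z)\|^2/\|R\|^2 .$$

Condition on $\tilde M\ge1$. Let $\hat c_t$ be the sketch of $R(\cdot,z_t)$ at cut $i$, and define
$$Y:=\frac1{\tilde M}\sum_t\frac{v(z_t)}{\rho(z_t)}R(\cdot,z_t),\qquad\hat Y:=\frac1{\tilde M}\sum_t\frac{v(z_t)}{\rho(z_t)}\,\hat c_t\in U_i'.$$
These vectors are used only in the analysis. Columns with $\rho(z)=0$ vanish, so $\mathbb EY=w$. Moreover,
$$\mathbb E\|w-Y\|^2\le\frac1{\tilde M}\sum_{z:\rho(z)>0}\frac{v(z)^2\|R(\cdot,z)\|^2}{\rho(z)}\le\frac{\|R\|^2}{\tilde M}.\tag{4}$$

Condition further on the anchors and on the sketches at earlier cuts. This fixes $Y$ and $V_i'$. By Lemma A.1 and $\dim V_i'\le L$, the vector $\hat Y$ has conditional mean $\Pi_{V_i'}Y$ and conditional variance at most
$$\frac1{\tilde M^2}\sum_t\frac{v(z_t)^2}{\rho(z_t)^2}\|R(\cdot,z_t)\|^2 .$$
As in (4), the average of this quantity over the anchors is at most $\|R\|^2/\tilde M$. Hence, given $\tilde M$,
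$$\mathbb E\|B_iw\|^2\le\mathbb E\|\Pi_{V_i'}w-\hat Y\|^2\le\mathbb E\|\Pi_{V_i'}(w-Y)\|^2+\frac{\|R\|^2}{\tilde M}\le\frac{2\|R\|^2}{\tilde M}.$$
The last step uses the pointwise inequality $\|\Pi_{V_i'}(w-Y)\|\le\|w-Y\|$. It therefore does not matter that $V_i'$ depends on the same anchors as $Y$.

If $\tilde M=0$, then $\|B_iw\|^2\le\|R\|^2$. In all cases,
$$\frac1{\max(\tilde M,1)}\le\frac1M+\frac2{Z+1},$$
and the binomial law gives $\mathbb E[1/(Z+1)]\le1/(J\beta)$. Consequently,
$$\mathbb E\|B_iw\|^2\le\frac{2\|R\|^2}M+\frac{4\kappa}J .$$
Finally, $\|H\|^2\le2+2\|R\|^2$ gives $\kappa\le6+4\|R\|^2$. The claim follows from $J\ge8M$. ∎

**Lemma A.3 (One round).** The updated approximation $H'$ satisfies
$$\mathbb E\|F-H'\|^2\le\|F-G\|^2+\frac{5s}M\|R\|^2+\frac{24s}J .$$

*Proof.* For $0\le i<n$, let $P_i$ be the orthogonal projection of $\mathcal H_n$ onto $U_i'\otimes\mathcal H_{n-i}$. These spaces decrease in $i$, and $P_0$ is the identity. The differences $P_{i-1}-P_i$ are therefore mutually orthogonal projections. In matrix form at cut $i$, the operator $P_{i-1}-P_i$ is left multiplication by $B_i$. Thus
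$$\|F-P_{n-1}F\|^2=\sum_{i=1}^{n-1}\|B_iF^{(i)}\|^2,\qquad\sum_{i=1}^{n-1}\|B_i(F-G)^{(i)}\|^2\le\|F-G\|^2.\tag{5}$$

Let $v_{i,1},\dots,v_{i,r_i}$ be an orthonormal basis of the row space of $G^{(i)}$, and let $Q_i$ be the projection onto that space. These vectors do not depend on the algorithm. Since $G^{(i)}(I-Q_i)=0$,
$$\begin{aligned}\|B_iF^{(i)}\|^2&=\|B_iF^{(i)}Q_i\|^2+\|B_i(F-G)^{(i)}(I-Q_i)\|^2\\&\le\sum_{a=1}^{r_i}\|B_iF^{(i)}v_{i,a}\|^2+\|B_i(F-G)^{(i)}\|^2 .\end{aligned}$$
Sum over $i$ and apply (5), (3) and Lemma A.2. This gives
$$\mathbb E\|F-P_{n-1}F\|^2\le\|F-G\|^2+s\Big(\frac{4\|R\|^2}M+\frac{24}J\Big).$$

Let $\hat c$ be the sketch in line 7. Because $P_{n-1}H=H$, we have the orthogonal decomposition
$$F-H'=(F-P_{n-1}F)+(P_{n-1}R-\hat c).$$
By Lemma A.1 with $ML$ samples, the second part has expected squared norm at most $\|R\|^2/M\le s\|R\|^2/M$. ∎

**Iteration.** Let $e_j$ be the expected value of $\|F-H\|^2$ after round $j$, and put $\theta:=5s/M\le1/4$. Then $e_0\le1$, and Lemma A.3 gives
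$$e_j\le\|F-G\|^2+\theta e_{j-1}+24s\,2^{-j}.$$
Unrolling the recursion,
$$e_K\le\frac{\|F-G\|^2}{1-\theta}+4^{-K}+24s\sum_{j=1}^K4^{-(K-j)}2^{-j}\le\Big(1+\frac{7s}M\Big)\|F-G\|^2+\frac{49s}{2^K}.$$
This is the asserted error bound.

**Cost.** Round $j$ makes at most $8M+2^j+nML$ evaluations. The total is at most
$$2^{K+1}+8KM+2nK^2M^2\le2^{K+1}+4nK^2M^2 .$$

Each stored basis vector is a product of matrices of size at most $L\times L$, one for each coordinate, and so is $H$. Evaluating $H$, or all basis vectors of one space, at a point takes $O(nL^2)$ operations.

To sample proportionally to $u^2$ for a nonzero $u\in U_{i-1}\otimes\mathbb R^2$, write $u(y,b)=u_b(y)$ with $u_0,u_1\in U_{i-1}$. Choose the last bit $b$ with probability $\|u_b\|^2/\|u\|^2$, and continue with $u_b$. The norms are read from orthonormal coordinates, so one sample costs $O(nL^2)$. This implements sampling from $H^2$. It also implements sampling from $\pi$, after choosing a basis vector uniformly. To sample from $p$, choose a size and then a uniform coalition of that size.

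New sketches are appended to the old bases by Gram–Schmidt, and old coordinates are padded with zeros. This costs $O(KnML^2)$ in total. The algorithm therefore uses $O(nL^2)$ operations per unit of its evaluation budget. ∎

### A.4 Proof of Theorem 3.2

The parameters satisfy $m/16<2^K\le m/8$ and $4nK^2M^2\le m/4$. FitProxy thus makes at most $m/2$ evaluations, which leaves $\lceil m/2\rceil$ for (1). Condition (2) gives $M\ge20n^2r$. Applying Theorem 3.1 and taking the infimum over $g$,
$$\mathbb E\|\nu-h\|_{p_k}^2\le\frac{27}{20}\,\sigma_r(\nu)^2+\frac{784\,n^2r}m .$$
The coalitions in (1) are independent of $h$. Proposition 2.2, applied conditionally on $h$, gives unbiasedness and the MSE bound.

Since $nL^2\le m/4$, fitting $h$ and evaluating it on the fresh coalitions takes $O(m^2)$ operations.

It remains to compute $\phi_h(S)$. Write $H(x)=C_1(x_1)\cdots C_n(x_n)$ as a product of matrices. The coefficient $\omega(S,T)/\sqrt{p_k(T)}$ of $H(T)$ depends only on $|T|$ and $|S\cap T|$. For each $i$ and each value of these two counts, maintain the sum of the row vectors $C_1(x_1)\cdots C_i(x_i)$ over all prefixes with those counts. There are $O(nk)$ pairs of counts at each of $n$ steps, so this takes $O(n^2kL^2)=O(knm)$ operations. The correction in (1) takes $O(km)$ more. ∎

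### A.5 Proofs of Theorems 3.3 and 3.4

Let $\ell=\lceil\log_2(4m)\rceil$, so that $k\le\ell\le n$ and $4m\le2^\ell<8m$. For $b\in\{0,1\}^\ell$, the *cell* $b$ consists of the coalitions with $x_{\le\ell}=b$. Let $\mathbf 1_b$ be its indicator game, and let $\Phi_b$ be the vector of its interactions of order $k$.

**Lemma A.4.** For every $b$, we have $\|\Phi_b\|^2\ge4^{-\ell}$.

*Proof.* Let $S\subseteq\{1,\dots,\ell\}$ have size $k$, put $j=\ell-k$, and let $t$ be the number of ones of $b$ outside $S$. We have
$$|\omega(S,T)|=\int_0^1u^{|T\setminus S|}(1-u)^{n-k-|T\setminus S|}\,du,$$
and the sign of $\omega(S,T)$ is constant on the cell. Summing over the last $n-\ell$ coordinates gives
$$|\Phi_b(S)|=\int_0^1u^t(1-u)^{j-t}\,du=\frac1{(j+1)\binom jt}\ge\frac1{2^j\sqrt{j+1}},$$
by the standard bound $\binom jt\le2^j/\sqrt{j+1}$. There are $\binom\ell k\ge j+1$ such sets $S$, so $\|\Phi_b\|^2\ge4^{-j}\ge4^{-\ell}$. ∎

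*Proof of Theorem 3.3.* Consider the random game
$$\nu=\tau\sum_{b\in\mathcal B}\xi_b\mathbf 1_b,$$
where $0\le\tau\le1$, the set $\mathcal B$ of cells may be random, and the $\xi_b$ are independent uniform signs. It suffices to bound the average error of a deterministic estimator on this game.

Given $\mathcal B$ and all answers, the signs of the unvisited cells in $\mathcal B$ remain independent and uniform. By Lemma A.4, the expected total squared error is at least
$$\tau^2\,4^{-\ell}\;\mathbb E\,\#\{b\in\mathcal B:\ b\text{ is not visited}\}.\tag{6}$$

First let $\mathcal B$ contain all cells. At least $\frac34 2^\ell$ cells are not visited, so (6) is at least $3\tau^2/(32m)$.

- For $\tau=\sigma$, comparison with the zero game shows $\sigma_r(\nu)\le\sigma$.
- For $\tau=1$, the game depends on only $\ell$ players, so its rank is at most $2^{\lfloor\ell/2\rfloor}<\sqrt{8m}$. This proves (b).

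Next let $\tau=1$, and let $\mathcal B$ be a uniformly random set of $r$ cells. The game has rank at most $r$ by Proposition 2.4(a). Whenever the estimator visits a new cell, at least $3m$ cells are still unvisited. Given the previous answers, the new cell therefore lies in $\mathcal B$ with probability at most $r/(3m)$. In expectation at most $r/3$ cells of $\mathcal B$ are visited, so (6) is at least
$$\frac{2r}3\cdot\frac1{64m^2}=\frac r{96m^2}.$$

The larger of $3\sigma^2/(32m)$ and $r/(96m^2)$ is at least $(\sigma^2/m+r/m^2)/192$. This proves (a). ∎

*Proof of Theorem 3.4.* For $I\subseteq\{1,\dots,\ell\}$, the parity $\chi_I(x)=\prod_{i\in I}(1-2x_i)$ is bounded and has rank one. Fix the randomness of the estimator, and let $w_b$ be the sum of the vectors $c_j$ for which $T_j$ lies in cell $b$. The error vector on $\chi_I$ is
$$\sum_b\chi_I(b)\,(w_b-\Phi_b).$$
By orthogonality of parities, the average of its squared norm over $I$ equals $\sum_b\|w_b-\Phi_b\|^2$. Unvisited cells have $w_b=0$, so this sum is at least
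$$(2^\ell-m)\,4^{-\ell}\ge\frac3{32m}.$$
Taking the expectation over the estimator's randomness shows that some $I$ attains the bound. ∎

### A.6 Proof of Corollary 4.1

The first two rows follow from Proposition 2.4 and Theorem 3.2 with $\sigma_r(\nu)=0$.

In a network, the input of each hidden unit lies in an interval of length $W$. Replace $\psi$ on each such interval by a polynomial of degree $d$ with uniform error $\eta$. By Proposition 2.4(c), the resulting game has rank at most $q(d+1)$. It differs from the network by at most $A\eta$ everywhere.

If $\psi$ is 1-Lipschitz, Jackson's theorem gives $\eta=O(W/d)$. Take $d=\lceil m^{1/3}\rceil$.

The logistic function and $\tanh$ are analytic and bounded on the strip $|\operatorname{Im}z|\le1$. This strip contains the Bernstein ellipse of the interval with parameter $\varrho=1+1/(W+1)$. A function that is analytic and bounded by $C$ on that ellipse has polynomial approximations of degree $d$ with error at most $2C\varrho^{-d}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). For $m\ge(A+1)(W+1)$, a degree $d=O((W+1)\log m)$ therefore gives $A\eta\le m^{-1/2}$.

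In both cases, (2) holds with $r=q(d+1)$ once $m$ exceeds a fixed polynomial in the parameters. Theorem 3.2 then gives the last two rows. The statement about nearby games follows from the triangle inequality for $\|\cdot\|_{p_k}$. ∎
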